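# Byzantine-Robust Mean-Field Control without Detection: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A large cooperative team may contain Byzantine agents that behave like everyone else until it pays to stop. The existing guarantee for belief-weighted mean-field control bounds the return lost to hidden types by the detector's classification error. Such agents keep that error constant at every population size. We show that classification is unnecessary. A monitor passes *trust tokens* among agents, using no type labels and no transition model. With $N$ agents and a fixed attack fraction, the token holders track the cooperative mean field at time $t$ within $\delta_0+O(\sqrt{|\mathcal S||\mathcal A|t/N})$, where $\delta_0$ is the initial field error. This holds for arbitrary dynamics and arbitrary colluding attacks. A defender using the tokens matches an optimized type-aware planner up to the same quantity times the planner's sensitivity to late corruptions. For bounded action sets and a constant attack fraction, the bound is sharp in $\delta_0$, $N$, $|\mathcal S|$ and the horizon. When transition probabilities are bounded below and selection ignores the initial states, hidden types cost no more than $\tilde O(\sqrt N)$ additional known attackers, with no continuity assumption.

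## 1 Introduction

Mean-field controllers coordinate many agents through the distribution of their states. If some agents are Byzantine, the controller also needs the distribution of those that will follow its instructions, and this is not observed.

Belief over Mean Field (BeMF; Anonymous, 2026) estimates it by weighting each agent with a learned risk score $p_t^i$. The main theorem of that paper (Theorem 4.1 there) compares the resulting return $J$ with the return $J^{\rm type}$ of the same controller given the true types $\theta_i\in\{0,1\}$. For attack fraction at most $\bar\beta$ and a Lipschitz closed loop,

$$
|J-J^{\rm type}|\le K_T\sum_{t=0}^T\gamma^te_t,\qquad e_t=\frac1N\sum_i\mathbb E|p_t^i-\theta_i|,\tag{1}
$$

where

$$
K_T=L_{\rm oc}\Big(1+\frac{2\operatorname{diam}\mathcal S}{1-\bar\beta}\Big)\sum_{j=0}^T\Big(\gamma L_P\Big(1+\frac1{1-\bar\beta}\Big)\Big)^j .
$$

If a uniformly random fraction $\beta$ of the agents is corrupted and imitates the rest, every detector has $e_t\ge\min(\beta,1-\beta)$. The bound then does not decrease with $N$. It also says nothing about a controller optimized with knowledge of the types.

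Our starting observation is that agents with the same state and action have the same transition law, whatever their types. A Byzantine agent can therefore stand in for a cooperative one for a single step. The monitor simulates a cooperative team of tokens and places each token on any agent that takes the action the token requests. A token is discarded only when no such agent is available.

**Contributions.** Let $n$ be the guaranteed number of cooperative agents and $d=|\mathcal S|(|\mathcal A|+1)$.

1. We replace $e_t$ in (1) by $\delta_0+\sqrt{12dt/n}$ and reduce the constant (Theorem 4.1). Here $\delta_0=O(n^{-1/2})$ under random selection. Under any selection of a known number of agents, $\delta_0$ can be made at most $e_0/(1-\bar\beta)$.
2. We bound the gap to an optimized, centralized, type-aware planner, with no regularity required of either side's policy (Theorems 4.2 and 4.3).
3. We prove matching lower bounds for every defender (Theorem 5.1).

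## 2 Related Work

**Mean-field team games.** Guan et al. (2024) obtain $O(N^{-1/2})$-optimal policies against non-identical opponents when both teams' distributions are observed. Jeloka et al. (2025, Proposition 2) bound the loss from an $\epsilon$-accurate field estimator by $K\epsilon+O(N^{-1/2})$ for Lipschitz policies. Their estimators count visible opponents, so team membership is observable. Together with (1), these are the closest results we know. None gives a vanishing gap when attackers cannot be told from teammates.

**Hidden and stealthy attackers.** Li et al. (2024) model Byzantine types as a Bayesian game. Sun and Wang (2026) study regret across episodes when executed actions are hidden. Manoharan and Pasqualetti (2026) bound the damage done by insiders with a small divergence budget. We observe executed actions, as BeMF does, and impose no such budget.

**Simulation-based control.** Steering by a simulated system goes back to control with a guide (Krasovskii and Subbotin, 1988), and Hong et al. (2023) use virtual arms for restless bandits. Our token update is a capped, integer-valued relative of marginalized importance sampling (Xie et al., 2019). The proofs use triangular discrimination (Topsøe, 2000), exact penalization (Clarke, 1983), and the coupling and Pinsker arguments of Anonymous (2026).

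## 3 Problem Formulation

### 3.1 Byzantine mean-field game

We use the model of Anonymous (2026), allowing time-dependent data. The sets $\mathcal S,\mathcal A$ are finite except in Appendix D. A pair $(s,a)$ is called a *cell*. At time $t$, there are $M_t(s)$ agents in state $s$ and $Y_t(s,a)$ in cell $(s,a)$. The empirical state and action laws are $\mu_t$ and $\nu_t$.

Given the past and the actions, agents move independently according to $P_t(\cdot\mid s,a,\mu_t,\nu_t)$. The team reward $R_t(Y_t)$ is the average of the individual rewards $r_t(s,a,\mu_t,\nu_t)\in[0,1]$. For $\gamma\in(0,1]$, put

$$
J=\mathbb E\sum_{t=0}^T\gamma^tR_t(Y_t),\qquad \Gamma=\sum_{t=0}^T\gamma^t .
$$

We write $|x|$ for the mass of a nonnegative vector, $\wedge$ for the entrywise minimum, and TV for total variation distance.

### 3.2 Threat Model

**Assumption 3.1 (Attacker).** A selector $\alpha$ sees the initial states and corrupts at most $k<N$ agents for the episode. These agents choose their actions jointly. They may know the whole past, the monitor's variables and the current cooperative actions, but not future randomness.

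Put $n=N-k$ and $\bar\beta=k/N$. Let $H$ be the cooperative set, $h_t$ its state counts, and $\mu_t^{\rm type}=h_t/|H|$.

**Assumption 3.2 (Defender).** A trusted monitor knows the bound $k$ and sees states and executed actions. At each step it issues a prescription $\pi_t(\cdot\mid s)$, from which cooperative agents sample independently.

Scores $p_t^i\in[0,1]$ define the field $\hat\mu_t\propto\sum_i(1-p_t^i)\delta_{s_t^i}$, which we set to $\mu_t$ if all weights vanish. We run a BeMF controller $\pi(a\mid s,p,\mu,\hat\mu)$ as

$$
\pi_t(a\mid s)=\pi(a\mid s,0,\mu_t,\hat\mu_t).\tag{2}
$$

Fixing the own-score input at zero uses no hidden information. It leaves $J^{\rm type}$ unchanged, since only agents with $\theta_i=0$ execute $\pi$.

### 3.3 Solution Concept

Our first benchmark is $J^{\rm type}$. Only this comparison uses the next condition. It is Assumption D.7 of Anonymous (2026) without the own-score term, because that input now agrees in the two loops.

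**Assumption 3.3 (Coupling).** The actual loop and the true-type loop (marked by tildes) start from the same states and types. They can be coupled so that, given the types and the joint past, the expectations of $\operatorname{dist}(s_{t+1}^i,\tilde s_{t+1}^i)$ and $|r_t^i-\tilde r_t^i|$ are at most $L_P$ and $L_{\rm oc}$, respectively, times

$$
\operatorname{dist}(s_t^i,\tilde s_t^i)+W_1(\hat\mu_t,\tilde\mu_t^{\rm type}).
$$

Our second benchmark is a planner that sees all types and assigns an action to each cooperative agent. To measure its sensitivity, we let its attacker buy further corruptions during play at price $\Lambda/N$ each. With cooperative counts $c\le M$ and $V^\Lambda_{T+1}=0$, this game has the recursion

$$
\begin{aligned}
Q_t^\Lambda(z,Y)&=\gamma^tR_t(Y)+\mathbb E[V_{t+1}^\Lambda(c',M')\mid z,Y],\\
V_t^\Lambda(c,M)&=\max_q\min_Y\Big\{Q_t^\Lambda(q\wedge Y,Y)+\frac\Lambda N|(q-Y)_+|\Big\}.
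\end{aligned}\tag{3}
$$

Here $q$ and $Y$ range over integer cell counts with state marginals $c$ and $M$. The pair $(c',M')$ results from one transition of a population $Y$ whose cooperative part is $z\le Y$. Let $V^\Lambda(\alpha)=\mathbb EV_0^\Lambda(h_0,M_0)$.

The price $\Lambda=\infty$ forces $Y\ge q$. Thus $V^\star:=V^\infty$ is the planner's max–min value under Assumption 3.1.

**Definition 3.1 (Deterrent price).** A finite $\Lambda\ge0$ is *deterrent* for $\alpha$ if $V^\Lambda(\alpha)=V^\star(\alpha)$.

## 4 Method

### 4.1 Trust tokens

The monitor independently runs a nominal selector $\hat\alpha$ that picks exactly $k$ agents, and gives one token to each of the other $n$. Let $c_t(s)$ count the tokens in state $s$. Each step has three parts.

1. **Request.** In *sampled mode*, each token at $s$ draws an action from $\pi_t(\cdot\mid s)$, giving counts $q_t(s,a)$. In *planned mode*, the monitor chooses $q_t$ with state marginal $c_t$ and prescribes $\pi_t(a\mid s)=q_t(s,a)/c_t(s)$, arbitrarily if $c_t(s)=0$.
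2. **Reassign.** After the agents act, the tokens requesting $(s,a)$ are given to $(q_t\wedge Y_t)(s,a)$ distinct agents in that cell. The surplus is discarded.
3. **Move.** Tokens travel with their holders.

Given the prescription, a step costs $O(N+d)$. The *token scores* are $p_t^i=0$ for holders and $1$ otherwise. Write $\hat\mu_t^{\rm tok}$ for their field and $D_t=n-|c_t|$ for the number of discarded tokens. Define

$$
\delta_0=\mathbb E\,{\rm TV}(\hat\mu_0^{\rm tok},\mu_0^{\rm type}),\qquad \kappa_t=\delta_0+\sqrt{12dt/n}.
$$

**Proposition 4.1 (Field tracking).** *In either mode, for every game, every attack and every $t\le T+1$,*

$$
\mathbb E\,{\rm TV}(\hat\mu_t^{\rm tok},\mu_t^{\rm type})\le\kappa_t,\qquad \mathbb ED_t\le n\kappa_t .
$$

*Proof sketch.* Tokens and cooperative agents pass through the same kernels. Neither these kernels nor discarding can increase their triangular discrimination, and noise adds at most $6d$ per step in expectation. See Appendix A.

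**Remark 1 (The initial error).**

- If both selectors choose uniformly random sets, then $\delta_0\le\sqrt{|\mathcal S|/n}$. Indeed, given the states, coordinate $s$ of either field has mean $\mu_0(s)$ and variance at most $\mu_0(s)/n$.
- Suppose $\hat\alpha=\alpha$ and the empirical law of initial states and types converges to a deterministic limit, as in Assumption D.1 of Anonymous (2026). By the triangle inequality, $\delta_0\to0$ at the same rate.
- Suppose $|H|=n$ and the tokens go to the $n$ lowest initial scores of any detector. Pair each Byzantine holder with a cooperative non-holder. Each pair contributes at least $1$ to $\sum_i|p_0^i-\theta_i|$, so $\delta_0\le e_0/(1-\bar\beta)$.

### 4.2 Belief-weighted control without detection

For an arbitrary detector, let $\varepsilon_t$ be its average cross-entropy loss minus that of the Bayes posterior given the monitor's whole history.

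**Theorem 4.1 (Performance stability).** *Under (2) and Assumption 3.3, with $f_t=\mathbb E\,{\rm TV}(\hat\mu_t,\mu_t^{\rm type})$,*

$$
|J-J^{\rm type}|\le K_T'\sum_{t=0}^T\gamma^tf_t,\qquad K_T'=L_{\rm oc}\operatorname{diam}\mathcal S\sum_{j=0}^T(2\gamma L_P)^j .
$$

*Moreover:*

*(a) every detector has $f_t\le e_t/(1-\bar\beta)$;*

*(b) token scores in sampled mode have $f_t\le\kappa_t$;*

*(c) if $|H|=n$, every detector has $f_t\le\sqrt{\varepsilon_t/2}\,/(1-\bar\beta)+2\kappa_t$, for any choice of $\hat\alpha$.*

Since $K_T'/(1-\bar\beta)\le K_T/2$, part (a) already sharpens (1) for controllers run as in (2). Parts (b) and (c) give a vanishing gap whenever $\delta_0$ (and, in (c), $\varepsilon_t$) vanishes, even if the two types behave identically. In (c), the tokens appear only in the proof.

*Proof sketch.* Average the coupling separately over all agents and over $H$. For (c), the posterior mean of the cooperative field has at most twice the error of the token field. See Appendix B.1.

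### 4.3 Matching the type-aware planner

The *token defender* uses planned mode and takes $q_t$ to be a maximizer in (3) at $(c_t,M_t)$. Its prescription depends only on $t$, $\mu_t$, $\hat\mu_t^{\rm tok}$ and $|c_t|$.

**Theorem 4.2 (Price of hidden types).** *For every game and every finite $\Lambda\ge0$, the token defender achieves, against every attack,*

$$
J\ \ge\ V^\Lambda(\hat\alpha)-\Lambda\Big(\delta_0+\sqrt{\frac{12d(T+1)}N}\Big).\tag{4}
$$

*If $\Lambda$ is deterrent for $\hat\alpha$, the first term is $V^\star(\hat\alpha)$.*

*Proof sketch.* The token process is an exact play of the game (3), in which discarded tokens are purchased corruptions. See Appendix B.2.

**Proposition 4.2 (Lipschitz games).** *Suppose $r_t$ is $L_r$-Lipschitz and $P_t$ is $L$-Lipschitz in TV, as functions of $(\mu,\nu)$ with the distance $\max\{{\rm TV}(\mu,\mu'),{\rm TV}(\nu,\nu')\}$. Let $\Lambda_{T+1}=0$ and $\Lambda_t=\gamma^t(1+L_r)+(1+L)\Lambda_{t+1}$. Then*

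$$
\Lambda_0=(1+L_r)\sum_{t=0}^T\big(\gamma(1+L)\big)^t
$$

*is deterrent for every selector. If attackers cannot see current actions, a type-aware policy with independent action draws guarantees at most $V^\star(\alpha)+\sqrt{d/N}\sum_t\Lambda_t$.*

The proof is in Appendix B.3. Proposition 4.2 of Anonymous (2026) orders the values with and without type information. For Lipschitz games with a fixed horizon and a fixed selector $\alpha=\hat\alpha$, the two results above bound their difference by $O(\delta_0+N^{-1/2})$.

The constant $\Lambda_0$ can grow exponentially in $T$. With noisy transitions we can avoid both this growth and continuity.

**Theorem 4.3 (Hidden types as a larger attack budget).** *Suppose the initial states are i.i.d., the corrupted set is independent of them, and the initial law and all transition laws give each state probability at least $\rho>0$. Let $V^\star(k)$ be the planner's value with exactly $k$ attackers, set to $0$ for $k\ge N$. Let $V^{\rm blind}(k)$ be the best worst-case return under Assumption 3.2. Put*

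$$
w=\sqrt{\tfrac N2\log\big(Nd(T+1)\big)},\qquad \Delta=\big\lceil(|\mathcal A|+1)w/\rho\big\rceil .
$$

*Then, for every $k<N$,*

$$
V^\star(k+\Delta)-\Gamma/N\ \le\ V^{\rm blind}(k)\ \le\ V^\star(k).
$$

*Consequently,*

$$
\frac1N\sum_{k=0}^{N-1}\big(V^\star(k)-V^{\rm blind}(k)\big)\le\Gamma\,\frac{\Delta+1}N .\tag{5}
$$

Averaged over budgets, hidden types thus cost a fraction $\tilde O(|\mathcal A|/(\rho\sqrt N))$ of the reward range. The horizon enters this fraction only through a logarithm.

*Proof sketch.* Start with $\Delta$ fewer tokens. The noise spreads the spare cooperative agents over all states, so with high probability no token is discarded. See Appendix B.4.

## 5 Lower Bounds

**Theorem 5.1 (Sharpness).** *Fix $\gamma\in(0,1]$.*

*(a) Let $\ell,b,m$ be positive integers with $200\le m\le2b$, let $k=3b\ell$, and let $N\ge4k$ be a multiple of $\ell$. There is a game with $|\mathcal S|=60\ell$, $|\mathcal A|=3$ and $T=3m+2$, with a selector $\alpha=\hat\alpha$, $\delta_0=0$ and deterrent price $\Lambda=2\gamma^T$, in which every defender admits an attack with*

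$$
V^\star(\alpha)-J\ \ge\ \frac{\Lambda}{1300}\sqrt{\frac{\bar\beta|\mathcal S|T}N}.
$$

*For one fixed prescription and attack in this game, every estimate of $\mu_{T-2}^{\rm type}$ formed by the monitor at time $T-2$ has expected TV error at least $\frac1{1300}\sqrt{\bar\beta|\mathcal S|T/N}$.*

*(b) Let $k$ be a positive multiple of $6$, let $N\ge4k$ be even, and let $j\le k/2$ be a positive integer. There are a game, selectors with $\delta_0=j/n$ and $V^\star(\alpha)=V^\star(\hat\alpha)$, and a deterrent price $\Lambda>0$, such that every defender admits an attack with $V^\star(\alpha)-J\ge\Lambda\delta_0/6$.*

*(c) There is a game with $T=0$ and $L_r=2$, satisfying the hypotheses of Theorem 4.3 with $\rho=1/2$, in which $V^\star(k)-V^{\rm blind}(k)\ge\sqrt k/(30N)$ for all $k\le N/4$.*

For constant $\bar\beta$ and bounded $|\mathcal A|$, both terms of (4) and the square-root term of Proposition 4.1 are therefore optimal up to constants. The rate in $N$ of (5) is optimal up to the logarithm.

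*Proof sketch.* In (a), the attacker routes small random batches of agents so as to separate two groups. Only one group is Byzantine, and nothing observed reveals which. See Appendix C.

## 6 Conclusion

Once the initial cooperative field is approximately known, a large team can do without identifying its attackers. The remaining cost follows a square-root law in the horizon and the population size.

Under unknown state-dependent selection, $\delta_0$ need not vanish, and Theorem 5.1(b) shows that no defender avoids this cost in general. We have not determined the optimal dependence on $|\mathcal A|$. The game in Theorem 5.1(a) is discontinuous, so the optimal dependence on $T$ within Lipschitz games also remains open. Finally, although the monitor is cheap, solving (3) exactly is expensive when there are many states.

## References

Anonymous. Robust large-scale multi-agent reinforcement learning against Byzantine faults. Submission to ICLR 2027, 2026.

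F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.

Y. Guan, M. Afshari, P. Tsiotras. Zero-sum games between large-population teams: Reachability-based analysis under mean-field sharing. arXiv:2303.12243; AAAI, 2024.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

Y. Hong, Q. Xie, Y. Chen, W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. NeurIPS, 2023.

B. Jeloka, Y. Guan, P. Tsiotras. Learning large-scale competitive team behaviors with mean-field interactions. arXiv:2504.21164, 2025.

N. N. Krasovskii, A. I. Subbotin. *Game-Theoretical Control Problems.* Springer, 1988.

S. Li et al. Byzantine robust cooperative multi-agent reinforcement learning as a Bayesian game. ICLR, 2024.

H. Manoharan, F. Pasqualetti. How much can stealthy insiders degrade a team of LLM agents? arXiv:2612.20397, 2026.

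X. Sun, Y. Wang. Online security learning in cooperative multi-agent systems under hidden Byzantine attacks. arXiv:2608.06520, 2026.

F. Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Trans. Inf. Theory*, 2000.

T. Xie, Y. Ma, Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. NeurIPS, 2019.

## Appendix A: Proof of the Tracking Bound

For $x,y\ge0$, let

$$
\phi(x,y)=\frac{(x-y)^2}{x+y}=\max_{|z|\le1}\big[2z(x-y)-z^2(x+y)\big],\qquad \phi(0,0)=0,
$$

and let $\Phi(u,v)=\sum_j\phi(u_j,v_j)$. As a maximum of linear forms, $\phi$ is homogeneous and subadditive. Hence

$$
\Phi(uK,vK)\le\Phi(u,v)\quad\text{for every stochastic matrix }K.\tag{6}
$$

Also, $\phi(x,y)$ is nondecreasing in $x$ on $x\ge y$.

**Lemma A.1 (Noise).** *Let $X,Y\ge0$ be possibly dependent, with means $x,y$ and variances at most $x,y$. Then $\mathbb E\phi(X,Y)\le\phi(x,y)+6$.*

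*Proof.* We may assume $m=x+y>0$. Put $z=(x-y)/m$, $Z=X+Y$ and

$$
W=X-Y-zZ=(2yX-2xY)/m .
$$

Then $\mathbb EW=0$ and $|W|\le2Z$. With $0/0=0$, we have $\phi(X,Y)=z^2Z+2zW+W^2/Z$. Therefore $\mathbb E\phi(X,Y)=\phi(x,y)+\mathbb E[W^2/Z]$.

Minkowski's inequality gives

$$
\|Z-m\|_2\le\sqrt x+\sqrt y\le\sqrt{2m},\qquad \|W\|_2\le\frac{2\sqrt{xy}}m(\sqrt x+\sqrt y)\le\sqrt{2m}.
$$

Finally,

$$
\frac{W^2}Z=\frac{W^2}m+\frac{W^2}Z\cdot\frac{m-Z}m\le\frac{W^2+2|W||Z-m|}m .
$$

By Cauchy–Schwarz, the right side has expectation at most $2+4$. ∎

The variance condition holds for any sum of independent indicators with weights in $[0,1]$.

**Proof of Proposition 4.1.** We follow only the mass that the two populations share initially. Set

$$
u_0=v_0=n\,(\hat\mu_0^{\rm tok}\wedge\mu_0^{\rm type}).
$$

Give each $i\in H$ the permanent weight $v_0(s_0^i)/h_0(s_0^i)\le n/|H|\le1$. Let $v_t$ and $v_t'$ be the weighted state and cell counts of $H$. Then

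$$
v_t\le n\mu_t^{\rm type},\qquad v_t'\le Y_t,\qquad \mathbb E|v_t|=n(1-\delta_0).
$$

For the tokens, we have $u_0\le c_0$. Given $u_t\le c_t$, define

$$
u_t'(s,a)=q_t(s,a)\frac{u_t(s)}{c_t(s)},\qquad u_t''=u_t'\wedge Y_t,
$$

with $0/0=0$. Since $u_t''\le q_t\wedge Y_t$, spreading $u_t''(s,a)$ evenly over the surviving tokens of the cell gives each a weight at most $1$. Let $u_{t+1}$ be their weighted state counts after moving. Then $u_{t+1}\le c_{t+1}$.

*Requests and actions.* Condition on the past, including the types and $\pi_t$. The entries $u_t'(s,a)$ and $v_t'(s,a)$ have means $u_t(s)\pi_t(a\mid s)$ and $v_t(s)\pi_t(a\mid s)$. Their variances are at most their means; in planned mode $u_t'$ is deterministic. Lemma A.1 and homogeneity give

$$
\mathbb E\Phi(u_t',v_t')\le\mathbb E\Phi(u_t,v_t)+6|\mathcal S||\mathcal A|.
$$

*Reassignment.* An entry of $u_t'$ that is lowered becomes $Y_t(s,a)\ge v_t'(s,a)$. Hence $\Phi(u_t'',v_t')\le\Phi(u_t',v_t')$, whatever the attackers do.

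*Movement.* Condition also on all actions and the new holders. This fixes a stochastic matrix $K$ from cells to states. The vectors $u_{t+1}$ and $v_{t+1}$ have means $u_t''K$ and $v_t'K$, and their entries are weighted sums of independent indicators. Lemma A.1 and (6) give

$$
\mathbb E\Phi(u_{t+1},v_{t+1})\le\mathbb E\Phi(u_t'',v_t')+6|\mathcal S|.
$$

Together these give $\mathbb E\Phi(u_t,v_t)\le6dt$. By Cauchy–Schwarz, $\|u_t-v_t\|_1^2\le2n\,\Phi(u_t,v_t)$. Hence

$$
\mathbb E|u_t\wedge v_t|\ge n(1-\delta_0)-\sqrt{12ndt}=n(1-\kappa_t).
$$

Both $\hat\mu_t^{\rm tok}$ and $\mu_t^{\rm type}$ dominate $(u_t\wedge v_t)/n$, which gives the TV bound. The bound on $D_t$ follows from $|c_t|\ge|u_t\wedge v_t|$. ∎

## Appendix B: Proofs of the Performance Guarantees

### B.1 Proof of Theorem 4.1

Take the expected average of $\operatorname{dist}(s_t^i,\tilde s_t^i)$ over all agents and over $H$, and let $z_t$ be the larger of the two. Put $F_t=\mathbb EW_1(\hat\mu_t,\mu_t^{\rm type})$ and $g_t=2z_t+F_t$.

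Matching cooperative agents by index gives $\mathbb EW_1(\hat\mu_t,\tilde\mu_t^{\rm type})\le F_t+z_t$. Averaging Assumption 3.3 in both ways then gives $z_{t+1}\le L_Pg_t$, and bounds the expected reward difference by $L_{\rm oc}g_t$. Thus $g_0=F_0$ and $g_{t+1}\le2L_Pg_t+F_{t+1}$. Iterating and summing,

$$
|J-J^{\rm type}|\le L_{\rm oc}\sum_{t=0}^T\gamma^tF_t\sum_{j=0}^{T-t}(2\gamma L_P)^j.\tag{7}
$$

The first claim follows from $F_t\le f_t\operatorname{diam}\mathcal S$. Part (b) is Proposition 4.1.

For nonnegative vectors $x,y$, both normalizations dominate $(x\wedge y)/\max(|x|,|y|)$. Hence

$$
{\rm TV}(x/|x|,y/|y|)\le\|x-y\|_1/|y|.\tag{8}
$$

If $x=0$, the right side is $1$ and the bound holds for any substitute field. Taking $x_i=1-p_t^i$ and $y_i=1-\theta_i$ proves (a).

For (c), let $\bar p^i$ be the posterior probability that $\theta_i=1$. Since $|H|=n$, the field $\bar\mu=n^{-1}\sum_i(1-\bar p^i)\delta_{s_t^i}$ is the posterior mean of $\mu_t^{\rm type}$.

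Run tokens in sampled mode as a passive observer, using independent randomness that does not affect play. Conditioning on this randomness leaves the posterior unchanged, and together with the monitor's history it determines $\hat\mu_t^{\rm tok}$. Jensen's inequality and Proposition 4.1 give $\mathbb E\,{\rm TV}(\bar\mu,\hat\mu_t^{\rm tok})\le\kappa_t$. Hence $\mathbb E\,{\rm TV}(\bar\mu,\mu_t^{\rm type})\le2\kappa_t$.

Finally, $\varepsilon_t=N^{-1}\sum_i\mathbb E\,{\rm KL}({\rm Ber}(\bar p^i)\,\|\,{\rm Ber}(p_t^i))$. By (8), Pinsker's inequality and Jensen's inequality,

$$
\mathbb E\,{\rm TV}(\hat\mu_t,\bar\mu)\le\frac1n\sum_i\mathbb E|p_t^i-\bar p^i|\le\frac Nn\sqrt{\varepsilon_t/2}.
$$

The triangle inequality completes the proof. ∎

### B.2 Proof of Theorem 4.2

Because $q_t$ is a maximizer in (3), every realized $Y_t$ satisfies

$$
Q_t^\Lambda(q_t\wedge Y_t,Y_t)\ge V_t^\Lambda(c_t,M_t)-\frac\Lambda N(D_{t+1}-D_t).
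$$

After reassignment, the holders have cell counts $q_t\wedge Y_t$. Transitions do not depend on types, so the left side is the conditional expectation of $\gamma^tR_t+V_{t+1}^\Lambda(c_{t+1},M_{t+1})$. Taking expectations and telescoping gives

$$
J\ge V^\Lambda(\hat\alpha)-\Lambda\,\mathbb ED_{T+1}/N .
$$

Now apply Proposition 4.1 and $n\le N$. ∎

### B.3 Proof of Proposition 4.2

View $V_t^\infty$ as a function of the agents' states and types, and $Q_t^\infty$ as a function of their states, types and actions. We claim that changing the entries of $j$ agents changes either function by at most $\Lambda_tj/N$.

Assume this for $V_{t+1}^\infty$. Such a change moves both fields by at most $j/N$, and so moves $R_t$ by at most $(1+L_r)j/N$. Couple each unchanged agent's two transitions maximally. The expected number of differing agents afterwards is at most $(1+L)j$. This proves the claim for $Q_t^\infty$.

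For $V_t^\infty$, let two configurations differ on a set $E$ of $j$ agents. The planner in the second copies, outside $E$, the optimal actions for the first. Any reply in the second can be copied, outside $E$, by the attacker in the first. The resulting lists differ only on $E$. The claim follows from the bound on $Q_t^\infty$ and symmetry.

*Deterrence.* Take $\Lambda=\Lambda_0$ and assume $V_{t+1}^\Lambda=V_{t+1}^\infty$. Given $q,Y$, put $j=|(q-Y)_+|$. Since $c\le M$, each state $s$ contains at least $\sum_a(q-Y)_+(s,a)$ agents outside the cooperative part $q\wedge Y$. Changing the types and actions of $j$ such agents produces a pair $(q,Y')$ with $Y'\ge q$. Since $\Lambda\ge\Lambda_t$,

$$
Q_t^\infty(q\wedge Y,Y)+\Lambda j/N\ge Q_t^\infty(q,Y').
$$

The minimum in (3) is therefore attained without purchases, and $V_t^\Lambda=V_t^\infty$.

*Simultaneous moves.* Let $q$ be the random cooperative cell counts. The attacker draws an independent copy $q'$ and plays the minimizing reply to $q'$. Turning $q'$ into $q$ changes $\|q-q'\|_1/2$ actions, whose expectation is at most

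$$
\tfrac12\sum_{s,a}\sqrt{2\,\mathbb Eq(s,a)}\le\sqrt{dN}.
$$

Thus the conditional expectation of $Q_t^\infty$ is at most $V_t^\infty+\Lambda_t\sqrt{d/N}$. Telescoping finishes the proof. ∎

### B.4 Proof of Theorem 4.3

For the upper bound, the attacker observes the cooperative actions and plays a minimizing reply in (3) with $\Lambda=\infty$.

For the lower bound, we may assume $k+\Delta<N$. Give tokens to a fixed set of $N-k-\Delta$ agents. Choose $q_t$ by (3) with $\Lambda=\infty$, reassign as before, and prescribe

$$
\pi_t(a\mid s)=\frac{q_t(s,a)+w}{c_t(s)+|\mathcal A|w}.
$$

Let $h_t'$ be the cooperative cell counts. Consider, in time order, the $d(T+1)$ inequalities

$$
h_t(s)\ge c_t(s)+|\mathcal A|w,\qquad h_t'(s,a)\ge q_t(s,a).\tag{9}
$$

We use Hoeffding's (1963) inequality: a sum of at most $N$ independent variables, each with range of length at most $1$, falls $w$ below its mean with probability at most $e^{-2w^2/N}=1/(Nd(T+1))$.

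If the first family in (9) holds at time $t$, then $h_t'(s,a)$ is conditionally binomial with mean at least $q_t(s,a)+w$.

If the second family holds at time $t$, no token is discarded at that step. With $I$ the set of holders,

$$
h_{t+1}(s')-c_{t+1}(s')=\sum_i(\mathbf 1_{i\in H}-\mathbf 1_{i\in I})\,\mathbf 1\{s_{t+1}^i=s'\}.
$$

The terms are conditionally independent, and the mean is

$$
\sum_{s,a}(h_t'-q_t)(s,a)\,P_t(s'\mid s,a,\mu_t,\nu_t)\ge\rho\Delta\ge(|\mathcal A|+1)w .
$$

The same bound holds for the mean of $h_0-c_0$, conditionally on $H$. A union bound over the first failure shows that all of (9) holds with probability at least $1-1/N$.

Define $X_t=\sum_{j<t}\gamma^jR_j+V_t^\infty(c_t,M_t)$ if no token was discarded before time $t$, and $X_t=\Gamma$ otherwise. Always $X_t\le\Gamma$, and $Q_t^\infty(q_t,Y_t)\ge V_t^\infty(c_t,M_t)$ whenever $Y_t\ge q_t$. So $X_t$ is a submartingale, and

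$$
V^\star(k+\Delta)=\mathbb EX_0\le\mathbb EX_{T+1}\le J+\Gamma/N .
$$

Finally, $\sum_{k<N}[V^\star(k)-V^\star(k+\Delta)]\le\Delta\Gamma$ by telescoping, which gives (5). ∎

## Appendix C: Proof of the Lower Bounds

We use Hölder's inequality in the form

$$
\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}.\tag{10}
$$

### C.1 Part (a)

**The game.** There are $\ell$ blocks of $N/\ell\ge12b$ agents, and $\mathcal A=\{-1,0,1\}$. A state records:

- the block;
- a place, which is the reservoir, one of two boxes $\pm1$, or one of two stores $\pm1$;
- the last action, a flag bit and a guard sign.

This gives $60\ell$ states. All agents of a block start in the same unflagged state in its reservoir. A nonzero action at any time other than $3m$ flags the agent permanently. The *majority sign* of a block is $+1$ if its recorded last actions have positive sum, and $-1$ otherwise.

Round $j\in\{1,\dots,m\}$ has three steps.

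1. At time $3j-3$, each agent in the reservoir moves with probability $1/(m-j+1)$ to a uniformly random box.
2. At time $3j-2$, the actions serve as signals.
3. At time $3j-1$, box $\zeta$ empties into store $\sigma\zeta$, where $\sigma$ is the majority sign.

The actions at time $3m$ are votes. At time $3m+1$, their majority sign is written into the guard coordinate and names the guarded store. The *loss* of a block at time $T$ is

$$
\max\big\{0,\ \#\text{flagged}-3b,\ \#\text{flagged in the unguarded store}-3b/2\big\}.
$$

The reward is $1-N^{-1}\sum_{\rm blocks}\text{loss}$ at time $T$ and $0$ before. All interaction is through $\mu_t$. The selector will corrupt $3b$ agents per block, so $\delta_0=0$.

**The planner.** It prescribes action $0$ except at the vote, where it supports the store holding more Byzantine agents. Only Byzantine agents are then flagged.

Suppose $j$ corruptions are purchased in a block. If the planner wins the vote, the loss is at most $j$. Otherwise $3b+j\ge6b$, and the loss is at most $3b/2+j\le2j$. So $V^\Lambda=V^\star=\gamma^T$ for $\Lambda=2\gamma^T$.

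**The attack.** In each block fix disjoint sets $F,G_1,G_2$ of sizes $2b,b,b$. Draw $\xi$ uniformly from $\{1,2\}$ and corrupt $F\cup G_\xi$ in every block.

Fix a block. Agent $i$ leaves the reservoir in round $\tau_i$ for box $\zeta_i$. These variables are independent and uniform, whatever the actions. Let $g_i=1$ on $G_1$ and $g_i=-1$ on $G_2$, and set

$$
U_j=\sum_{i\in G_1\cup G_2}g_i\zeta_i\mathbf 1\{\tau_i=j\},\qquad \sigma_j=\operatorname{sign}U_j,
$$

with $\operatorname{sign}0=1$. Before time $3m+1$, the agents of $G_\xi$ follow the defender's prescription, while those of $F$ signal $\sigma_j$ in round $j$ and otherwise play $0$. At time $3m+1$, all Byzantine agents flag themselves. The whole play through the vote is independent of $\xi$.

**The separation.** Let $y_i=\sigma_{\tau_i}\zeta_i$, the store that agent $i$ reaches if all signals of $F$ prevail. Let $X_1,X_2,Z$ be the sums of $y_i$ over $G_1,G_2,F$. Put

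$$
U=X_1-X_2=\sum_j|U_j|,\qquad W=X_1+X_2+2Z .
$$

With $\lambda=2b/m\ge1$, we have $\mathbb EU_j^2=\lambda$ and $\mathbb EU_j^4\le\lambda+3\lambda^2\le4\lambda^2$. By (10),

$$
\mathbb EU\ge\sqrt{bm/2}\ge10\sqrt b .
$$

For $i\in G_1\cup G_2$, the pairs $(\tau_i,g_i\zeta_i)$ are i.i.d., and each $\sigma_j$ is a symmetric function of them. So the signs $x_i=g_iy_i$ are exchangeable. Since $X_1+X_2=\sum_ig_ix_i$ and $\sum_ig_i=0$,

$$
\mathbb E(X_1+X_2)^2=2b\,(1-\mathbb Ex_ix_{i'})\le4b\qquad(i\ne i').
$$

The boxes of $F$ are independent of the signals and exit rounds, so $\mathbb EZ^2=2b$. Hence $\mathbb E|W|\le5\sqrt b\le\mathbb EU/2$.

**The defender's loss.** Condition on the play through the vote, so that $\xi$ is still uniform.

If some signal of $F$ was overruled, at least $2b$ agents outside $F$ are flagged. At least $b$ of them are cooperative, so the loss is at least $b\ge U/2$.

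Otherwise store $x$ holds $3b/2+x(Z+X_\xi)/2$ Byzantine agents. If store $+1$ is unguarded and $\xi=1$, the loss is at least $(U+W)/4$. If store $-1$ is unguarded and $\xi=2$, it is at least $(U-W)/4$.

In every case the conditional expected loss is at least $(U-|W|)/8$. Each block therefore loses at least $\mathbb EU/16\ge\sqrt{bm}/23$ in expectation, and

$$
V^\star-J\ge\frac{\Lambda\ell\sqrt{bm}}{46N}.
$$

Since $T\le4m$, we have $\sqrt{\bar\beta|\mathcal S|T/N}\le27\ell\sqrt{bm}/N$. This proves the first claim.

**Field estimation.** Under the constant prescription $0$, all signals prevail. At time $3m$, the cooperative fields for $\xi=1$ and $\xi=2$ are at TV distance $\sum_{\rm blocks}U/(2n)$. Any estimate is independent of $\xi$, so its expected error is at least $\ell\,\mathbb EU/(4n)\ge\ell\sqrt{bm}/(6N)$. ∎

### C.2 Part (b)

Use the same game with $\ell=1$, $b=k/3$ and $m=0$, starting half of the agents in each store. The planner's analysis is unchanged.

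Let $\hat\alpha$ pick $k/2$ agents in each store. Let $\alpha$ corrupt $k/2+j$ agents in a uniformly random store and $k/2-j$ in the other. Then $\delta_0=j/n$.

The attackers follow the prescription at the vote and then flag themselves. The heavier store is unguarded with probability $1/2$. Since $n\ge3N/4$, the gap is at least $\gamma^Tj/(2N)\ge\Lambda\delta_0/6$. ∎

### C.3 Part (c)

States are i.i.d. uniform signs. An action consists of a vote in $\{\pm1\}$ and a strike bit. Let $g$ be twice the mean vote, clipped to $[-1,1]$. An agent in state $s$ earns $(1+gs)/2$ if it strikes and $1$ otherwise. This reward has $L_r=2$.

Corrupt a uniformly random set of $k$ agents, and let $B$ be the sum of their states. The planner can force $g=\operatorname{sign}B$. By (10), $\mathbb E|B|\ge\sqrt{k/3}$, so

$$
V^\star(k)\ge1-\frac{k-\sqrt{k/3}}{2N}.
$$

Against a defender, the attackers vote according to the prescription and all strike. The corrupted set is then independent of the states and votes, so

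$$
\mathbb E[gB]\le\frac kN\,\mathbb E\Big|\sum_is_0^i\Big|\le\frac k{\sqrt N}\le\frac{\sqrt k}2 .
$$

Thus $J\le1-(k-\sqrt k/2)/(2N)$. The gap is at least $(3^{-1/2}-\tfrac12)\sqrt k/(2N)\ge\sqrt k/(30N)$. ∎

## Appendix D: Extension to Compact Spaces

Let $\mathcal S,\mathcal A$ be compact metric spaces, with the sum metric on the product. Use sampled mode, but reassign tokens to distinct agents so as to minimize the total distance between requested and executed state–action pairs. No token is discarded.

Let $C(\eta)$ be the least size of a Borel partition of $\mathcal S\times\mathcal A$ into sets of diameter at most $\eta$, and put

$$
\chi_n=\inf_{\eta>0}\Big\{\eta+\operatorname{diam}(\mathcal S\times\mathcal A)\sqrt{C(\eta)/n}\Big\}.
$$

Compactness gives $\chi_n\to0$.

**Proposition D.1 (Tracking in compact spaces).** *Suppose $s\mapsto\delta_s\otimes\pi_t(\cdot\mid s)$ and $(s,a)\mapsto P_t(\cdot\mid s,a,\mu,\nu)$ are always $L$-Lipschitz in $W_1$. Against every attack, $F_t=\mathbb EW_1(\hat\mu_t^{\rm tok},\mu_t^{\rm type})$ satisfies*

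$$
F_{t+1}\le2L^2F_t+(4L+2)\chi_n .
$$

*Under (2) and Assumption 3.3, it follows that $|J-J^{\rm type}|=O(F_0+\chi_n)$ for fixed $T$.*

*Proof.* The empirical law of at least $n$ independent points, in either space, is within $\chi_n$ of its mean in expected $W_1$. To see this, match mass inside each partition set and bound the remainder by the variances and Cauchy–Schwarz.

Let $A$ be the empirical law of the requests and $B$ that of the cooperative state–action pairs. Then $\mathbb EW_1(A,B)\le LF_t+2\chi_n$.

An optimal transport plan from $A$ to $B$, multiplied by $n$, has row sums $1$ and column sums $n/|H|\le1$. It is therefore a fractional assignment of tokens to agents. The bipartite matching polytope is integral, so the optimal reassignment has average cost at most $W_1(A,B)$. The law of the new holders is thus within $2W_1(A,B)$ of $B$.

The transition multiplies this distance by at most $L$ and adds at most $2\chi_n$ in expectation. This proves the recursion. The last claim follows from (7), whose proof did not use finiteness. ∎
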